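# Risk-averse market making in a semi-Markov tick model: classical solution and the logarithmic cost of the inventory penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Goswami solved the market-making problem for a semi-Markov tick-by-tick price when the risk aversion $\eta$ is zero. For bounded continuous rates, we obtain the value function as a classical solution for every $\eta\ge0$, and we determine which laws of the fill size guarantee a threshold policy. Our main result is an explicit formula for the value function. It is a shifted risk-neutral value minus a term that grows like $\frac{\sigma^2}{2\kappa}\log(1+2\kappa\eta T)$, where $T$ is the horizon and $\sigma,\kappa$ are explicit constants. The formula requires smooth rates, price-jump rates bounded below, and a non-degeneracy condition on the dependence on age. It also requires a moderate initial inventory, a bounded $\eta\ge\delta^2$, and a relative tick $\delta$ with $\delta(1+T)$ small. For a constant tick, its error tends to zero with $\eta$ uniformly over all horizons.

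## 1. Introduction

A basic question of market microstructure is how much a liquidity provider gives up in order to end the day with a small position. We study this question when the price moves one tick at a time and the durations between ticks need not be exponential. The agent posts limit orders at the best prices and pays a penalty $\eta Y_T^2$ on her final inventory.

Agrawal and Goswami [1, Theorem 5.1] found the value function and the optimal control for $\eta=0$, with a tick proportional to the price. For a constant tick, Fodra and Pham [8] had treated $\eta>0$ through viscosity solutions, and had expanded the value to first order in $\eta$ at a fixed horizon. That expansion does not cover the regime where $\eta T$ is of order one or larger.

We first extend the theorem of [1] to every $\eta\geq 0$ (Theorem 4.1). We then show that a threshold policy is guaranteed exactly when fills are all-or-nothing (Theorem 4.2). The main result is Theorem 5.1. Under (A1)–(A3) and the stated restrictions on tick, risk aversion and inventory, it gives the value and a nearly optimal control explicitly, without requiring $\eta T$ to be small. In a symmetric market satisfying (A1)–(A3), with money measured in initial ticks, the loss caused by any fixed $\eta>0$ is asymptotic to
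$$\frac{\sigma^2}{2\kappa}\log T+\frac{\kappa\gamma^2}{8}\,\delta^2T^3\qquad(T\to\infty,\ \delta T\to0).$$
Here $\gamma$ measures the correlation of successive ticks. To our knowledge Theorem 5.1 is new for both proportional and constant ticks. Remarks 4.1 and 5.2 credit the methods we borrow.

## 2. Price dynamics and order flow

### 2.1. Overview of the model

The state of the market is $\xi=(p,i,s)$. Here $p$ is the mid-price, $i\in\{-1,+1\}$ is the direction of its last jump, and $s\ge0$ is the age, that is, the time since that jump. We write $\zeta=(i,s)$. The tick is
$$d(p)=d_0+\delta p,\qquad d_0\ge0,\quad 0\le\delta<1,$$
and prices range over $\{p:d(p)\ge0\}$. Side $\nu=+1$ of the book is the ask and side $\nu=-1$ is the bid. The best price on side $\nu$ is $p+\nu d(p)$.

A *big* order on side $\nu$ moves the state to $(p+\nu d(p),\nu,0)$. It arrives at rate $h_+(s)$ if $\nu=i$, and at rate $h_-(s)$ otherwise. It fills a posted order of size $K$ completely.

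A *small* order on side $\nu$ arrives at rate $\lambda_{i,\nu}(s)$ and leaves the state unchanged. It fills a number of units with law $\vartheta_{i,\nu}$ on $\{0,\dots,K\}$.

The model of [1] is the case $d_0=0$ with $\lambda,\vartheta$ independent of $i$. Its four-state chain enters the coefficients only through $i$. The model of [8] has $\delta=0$, once half a tick is added to the fee of Section 3.

### 2.2. Construction of the process

We assume throughout:

**(A1)** The functions $h_\pm$ and $\lambda_{i,\nu}$ are non-negative, bounded and continuous.

Let $\mathcal E_\nu$ consist of the big order and the small orders of sizes $1,\dots,K$ on side $\nu$. An event $e\in\mathcal E_\nu$ has size $k_e$ and rate $r_e(\zeta)$, and leads to the state $\xi^e=(p^e,\zeta^e)$. Thus $r_e=\lambda_{i,\nu}\vartheta_{i,\nu}(\{k_e\})$ for a small order. In sums over $e$, the letter $\nu$ denotes the side of $e$.

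Fix $\bar r\ge\sup\sum_er_e$. On a filtered probability space, take independent Poisson random measures $\wp_e$ on $[0,\infty)\times[0,\bar r]$ with Lebesgue intensity. Let $N^e$ count the points $(t,z)$ of $\wp_e$ with $z<r_e(\zeta_{t-})$. This defines $\xi_t=(P_t,\zeta_t)$ recursively from point to point. Let $\tilde N^e$ be the compensated process, and let $N$ be the Poisson process counting all points. Set
$$\bar N_j=1+N_{j+1}-N_j,\qquad h=h_++h_-,\qquad \mathcal Lf(\xi)=\sum_er_e\big(f(\xi^e)-f(\xi)\big).$$

### 2.3. Law of the direction and age

In this subsection and in Section 5 we also assume:

**(A2)** The rates are of class $C^2$, and $c_0:=\inf_s\min\{h_+(s),h_-(s)\}>0$.

The Markov process $\zeta_t$ has an invariant density $\varpi(s)$, the same for both values of $i$, proportional to $\exp(-\int_0^sh)$. We write $\langle f\rangle=\sum_i\int f(i,s)\varpi(s)\,ds$, and $\|f\|$ for the supremum norm. Two copies of the process can be made to jump together to $(1,0)$ at rate $c_0$. Hence
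$$|E_\zeta f(\zeta_t)-\langle f\rangle|\le2\|f\|e^{-c_0t}.\tag{2.1}$$

For bounded $f$ define
$$\alpha(s)=\int_s^\infty(h_+-h_-)(v)\,e^{-\int_s^vh}\,dv,\qquad \tilde f(i,s)=\int_s^\infty\big(f(i,v)-\langle f\rangle\big)e^{-\int_s^vh}\,dv,$$
$$\mathcal Kf(i,s)=\tilde f(i,s)+\frac{i\,\alpha(s)\,\tilde f(1,0)}{1-\alpha(0)}.$$
Here $|\alpha(0)|<1$ and $\tilde f(-1,0)=-\tilde f(1,0)$. The function $\mathcal Kf$ is Lipschitz in $s$. It is bounded by a constant times $\|f\|$, and also by a constant times $\sum_i\int|f(i,s)|\,ds$. Differentiation gives $(\partial_s+\mathcal L)\mathcal Kf=\langle f\rangle-f$ almost everywhere. Therefore
$$\int_{t_1}^{t_2}\big(f(\zeta_t)-\langle f\rangle\big)dt=\mathcal Kf(\zeta_{t_1})-\mathcal Kf(\zeta_{t_2})+\sum_e\int_{t_1}^{t_2}\big(\mathcal Kf(\zeta^e_{t-})-\mathcal Kf(\zeta_{t-})\big)d\tilde N^e_t.\tag{2.2}$$

## 3. The strategy and the portfolio of the agent

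A control is a predictable process $l=(l^{+1},l^{-1})$ with values in $\{0,1\}^2$, where $l^\nu=1$ means that an order is posted on side $\nu$. Let $\epsilon\geq0$ be the fee per unit and put $c_\nu(p)=\nu p+d(p)-\epsilon$. The wealth and the inventory satisfy
$$dX_t=\sum_el^\nu_tk_e\,c_\nu(P_{t-})\,dN^e_t,\qquad dY_t=-\sum_e\nu\, l^\nu_tk_e\,dN^e_t.$$
We have $|P_t|\le2^{N_T}(|P_0|+d_0)$ and $|Y_t-Y_0|\le KN_T$ on $[0,T]$. So, from a deterministic initial state, these processes have moments of every order. The value function is
$$J^\eta(t,\xi,x,y)=\sup_lE_{t,\xi,x,y}\big[X_T+Y_TP_T-\eta Y_T^2\big].$$

## 4. The HJB equation for arbitrary risk aversion

### 4.1. Solution of the HJB equation

Let $\mathcal V$ be the space of continuous functions $\phi(t,\xi,y)$, $y\in\mathbb Z$, for which $|\phi|/(1+p^2+y^2)$ is bounded. As in [1], $\mathcal D_{t,s}$ is the derivative in the direction $(1,1)$ of the $(t,s)$-plane. A solution is called *classical* if this derivative exists and is continuous. Define
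$$\mathcal B_\nu\phi=\sum_{e\in\mathcal E_\nu}r_e\big[k_ec_\nu(p)+\phi(t,\xi^e,y-\nu k_e)-\phi(t,\xi^e,y)\big].$$

**Theorem 4.1.** *Assume (A1) and let $\eta\ge0$. The problem*
$$\mathcal D_{t,s}\phi+\mathcal L\phi+\sum_\nu(\mathcal B_\nu\phi)^+=0,\qquad\phi(T,\xi,y)=yp-\eta y^2\tag{4.1}$$
*has a unique classical solution in $\mathcal V$. Moreover $J^\eta=x+\phi$, and the control $l^\nu_t=1\{\mathcal B_\nu\phi(t,\xi_{t-},Y_{t-})>0\}$ is optimal.*

*Proof.* Put $\mathcal N\phi=\mathcal L\phi+\sum_\nu(\mathcal B_\nu\phi)^+$. Integration along characteristics shows that $\phi\in\mathcal V$ is a classical solution if and only if
$$\phi(t,p,i,s,y)=yp-\eta y^2+\int_t^T\mathcal N\phi(v,p,i,s+v-t,y)\,dv.\tag{4.2}$$
An event multiplies the weight $1+p^2+y^2$ by at most a constant. So $\mathcal N$ preserves $\mathcal V$, and at each time it is Lipschitz for the weighted supremum norm, with some constant $C$. The right side of (4.2) is then a contraction of ratio $1/2$ for the complete norm $\sup e^{-2C(T-t)}|\phi|/(1+p^2+y^2)$. This gives existence and uniqueness.

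Between events the state follows a characteristic. Hence, for every control, $X_t+\phi(t,\xi_t,Y_t)$ is a martingale plus the time integral of
$$\sum_\nu\big[l^\nu\mathcal B_\nu\phi-(\mathcal B_\nu\phi)^+\big].$$
Integrability follows from the moment bounds of Section 3. The integrand is non-positive. It vanishes for the stated feedback, which is well defined recursively from event to event. ∎

The same proof shows that $\pi(t,\xi)=E_{t,\xi}P_T$ solves $\mathcal D_{t,s}\pi+\mathcal L\pi=0$. For $z\in\mathbb R$ set
$$m^z_\nu(t,\xi)=\sum_{e\in\mathcal E_\nu}r_ek_e\big[c_\nu(p)-\nu\big(\pi(t,\xi^e)+z\big)\big],$$
$$J^{0,z}=x+y(\pi+z)+E\int_t^T\sum_\nu m^z_\nu(v,\xi_v)^+\,dv.$$
The process $X+Y(\pi+z)$ has drift $\sum_\nu l^\nu m^z_\nu$. In particular $J^0=J^{0,0}$. This is Theorem 5.1 of [1], where the term $\delta-\epsilon$ should read $\delta p-\epsilon$.

Put $G(m,l)=m^+-lm\ge0$. Completing a square gives, for every $\eta>0$ and every $z$,
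$$J^\eta=J^{0,z}+\frac{z^2}{4\eta}-\inf_lE\Big[\int_t^T\sum_\nu G(m^z_\nu,l^\nu)\,dv+\eta\Big(Y_T+\frac z{2\eta}\Big)^2\Big].\tag{4.3}$$

### 4.2. Threshold policies

**Theorem 4.2.** *Fix $K$, the laws $\vartheta_{i,\nu}$, and $\eta>0$.*

1. *If every $\vartheta_{i,\nu}$ is carried by $\{0,K\}$, then under (A1) the function $\nu\mathcal B_\nu\phi$ is non-decreasing in $y$. So the optimal control has one inventory threshold, possibly infinite, on each side.*
2. *Suppose some $\vartheta_{i,\nu}$ charges $\{1,\dots,K-1\}$. Then there are smooth bounded rates, parameters $T,\delta,\epsilon>0$ with $d_0=0$, and a state at which $y\mapsto\mathcal B_\nu\phi$ has more than any prescribed number of strict sign changes.*

*Proof.* (1) Consider the closed convex cone of functions for which $\nabla\phi(y)=\phi(y+K)-\phi(y)$ is non-increasing in $y$. As above, $\phi$ is the fixed point of the contraction
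$$\phi\mapsto e^{-\bar r(T-t)}(yp-\eta y^2)+\int_t^Te^{-\bar r(v-t)}(\mathcal N\phi+\bar r\phi)(v,p,i,s+v-t,y)\,dv.$$
With $\psi_\nu=\sum_{e\in\mathcal E_\nu}r_e\phi(t,\xi^e,\cdot)$ and numbers $C_\nu$ independent of $y$, we have
$$\mathcal N\phi+\bar r\phi=\Big(\bar r-\sum_er_e\Big)\phi+\sum_\nu\max\{\psi_\nu(y),\,\psi_\nu(y-\nu K)+C_\nu\}.$$
For $\psi$ in the cone, $\nabla\max\{\psi(y),\psi(y-K)+C\}$ is the median of $\nabla\psi(y)$, $C$ and $\nabla\psi(y-K)$. This is non-increasing in $y$. The other side follows by a shift. So the map preserves the cone and $\phi$ belongs to it. The claim follows from the definition of $\mathcal B_\nu$.

(2) Take $h_\pm=1$. Let $f_T(y)$ be the least value of $\eta EY_T^2$ when only big orders arrive. The inventory then stays in $y+K\mathbb Z$, and the agent can trade towards the point of this set nearest to zero. Hence $f_T(y)\to f(y):=\eta\operatorname{dist}(y,K\mathbb Z)^2$ as $T\to\infty$. The function
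$$y\mapsto\sum_k\vartheta_{i,\nu}(\{k\})\big[f(y)-f(y-\nu k)\big]\tag{4.4}$$
is $K$-periodic, is negative at $0$, and sums to zero over a period. Fix $T$ so large that (4.4), with $f_T$ in place of $f$, has more than the prescribed number of strict sign changes.

Take $p=1$, $\epsilon=\delta$ and $s=T+2$. Let the small-order rate vanish on side $-\nu$. On side $\nu$ let it be a smooth bump supported in $[T+1,T+3]$, with value $1/\delta$ at $T+2$ and integral at most $\delta$. Small orders can only precede the first price jump, so their expected number is at most $\delta$.

The price is a martingale, so $E[X_T+Y_TP_T]=x+y+O(\delta)$ uniformly in the control. As $\delta\to0$ it follows that $\phi(0,\xi,y)\to y-f_T(y)$ for each $y$, while the big-order term of $\mathcal B_\nu\phi$ stays bounded. Therefore $\delta\,\mathcal B_\nu\phi(0,\xi,y)$ tends to (4.4) with $f_T$ in place of $f$. A small $\delta$ gives the example. ∎

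**Remark 4.1.** The fixed-point method of Theorem 4.1 is standard; see [2] for nonlinear Kolmogorov equations of semi-Markov processes. Part (1) of Theorem 4.2 uses Lippman's uniformization argument [11].

## 5. An explicit formula for the value function

### 5.1. The constants and the main theorem

From now on the initial time is $0$ and money is measured in initial ticks, so that $d(P_0)=1$. The parameters $\epsilon$ and $\eta$ are expressed in this unit. Define
$$\theta(i,s)=\frac{i\,\alpha(s)}{1-\alpha(0)},\qquad\gamma=\langle h\rangle\,\theta(1,0),\qquad\rho_\nu=\sum_{e\in\mathcal E_\nu}r_ek_e,$$
$$\mu^z_\nu(\zeta)=\sum_{e\in\mathcal E_\nu}r_ek_e\big[1_{\{e\text{ small}\}}-\epsilon-\nu\theta(\zeta^e)-\nu z\big],\qquad H(z)=\Big\langle\sum_\nu(\mu^z_\nu)^+\Big\rangle.$$
Thus $\mu_\nu^z$ is the long-run gain rate from posting on side $\nu$ when each share held earns a bonus $z$. The function $H$ is convex and tends to infinity with $|z|$. Let $z_*$ be a minimizer. We assume:

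**(A3)** The four functions $s\mapsto\mu^{z_*}_\nu(i,s)$ have, in total, a finite and nonzero number of zeros. These zeros are positive and simple, and each function stays away from $0$ as $s\to\infty$.

In words, the decision to post switches transversally at some age. Put
$$\ell^z_\nu=1\{\mu^z_\nu>0\},\qquad b^z=-\sum_\nu\nu\rho_\nu\ell^z_\nu,\qquad\chi^z=\mathcal Kb^z,$$
$$q^z_e(\zeta)=-\nu k_e\ell^z_\nu(\zeta)+\chi^z(\zeta^e)-\chi^z(\zeta),\qquad\Gamma^z=\sum_er_e(q^z_e)^2.$$
The two constants in the formula are
$$\sigma^2=\langle\Gamma^{z_*}\rangle,\qquad\kappa=\sum_{i,\nu}\ \sum_{s:\,\mu_\nu^{z_*}(i,s)=0}\frac{\rho_\nu(i,s)^2\,\varpi(s)}{|\partial_s\mu_\nu^{z_*}(i,s)|}.$$
Clearly $\kappa>0$. Also $\sigma>0$, because for the big order $e$ on side $\nu$ we have $r_e>0$ and $q_e^{z_*}$ jumps at each zero of $\mu^{z_*}_\nu$.

Finally, let $\hat z$ minimize $z\mapsto\int_0^TH(z+\gamma\delta t)\,dt$, and set
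$$\Delta=\delta(1+T),\qquad\hat y=y+\frac{\hat z}{2\eta},\qquad\Lambda=\frac{\eta\hat y^2}{1+2\kappa\eta T}+\frac{\sigma^2}{2\kappa}\log(1+2\kappa\eta T).$$

**Theorem 5.1.** *Assume (A1)–(A3) and let $B\ge1$. There are $C,\Delta_0>0$, depending only on $h_\pm,\lambda,\vartheta,K,\epsilon$ and $B$, with the following property. If $T,\eta>0$ and*
$$\Delta\le\Delta_0,\qquad\delta^2\le\eta\le B,\qquad\eta\hat y^2\le B(1+2\kappa\eta T),$$
*then, for every initial direction and age,*
$$\Big|J^\eta-\Big(J^{0,\hat z}+\frac{\hat z^2}{4\eta}-\Lambda\Big)\Big|\le C\omega,\qquad\omega:=\sqrt\eta\,\log(2+1/\eta)+\Delta(1+\Lambda).$$
*The explicit control of Step 3 below is optimal up to $C\omega$.*

For a constant tick we have $\Delta=0$, so the bound holds for all horizons and does not depend on $T$.

Below, the constants in $C$ and $O(\cdot)$ are deterministic and depend only on the data listed in the theorem. For random variables, $\|\cdot\|_2$ and $\|\cdot\|_4$ are the $L^2$ and $L^4$ norms.

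### 5.2. Two preliminary estimates

Write $Af(\zeta)=E_\zeta\int_0^1f(\zeta_t)\,dt$, so that $\langle Af\rangle=\langle f\rangle$.

**Lemma 5.1.** *There is $z_0>0$ such that the following hold on $\mathcal O=[z_*-2z_0,z_*+2z_0]$.*

1. *$H$ is $C^3$, with $H'(z)=\langle b^z\rangle$, $H''(z_*)=\kappa$ and $H''\ge3\kappa/4$.*
2. *Pathwise, for all $z\in\mathcal O$, $r\ge0$ and integers $j\ge0$,*
$$\int_j^{j+1}1\{|\mu^z_\nu(\zeta_t)|\le r\}\,dt\le Cr\bar N_j.\tag{5.1}$$
3. *The maps $z\mapsto Ab^z,\ \chi^z,\ A\Gamma^z$ are Lipschitz for the supremum norm.*

*Proof.* The function $\mu_\nu^z$ is $C^2$ in $(z,s)$, and $\partial_z\mu_\nu^z=-\nu\rho_\nu$ is bounded. By (A3) and the implicit function theorem, for $z$ near $z_*$ its zeros are $C^2$ functions of $z$, moving at speed $\rho_\nu/|\partial_s\mu^z_\nu|$, and no other zeros appear. Differentiation under the integral gives $H'=\langle b^z\rangle$. Differentiating the endpoints of the intervals on which $\ell^z_\nu=1$ gives the rest of (1).

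For small $r$, the set $\{s:|\mu^z_\nu(i,s)|\le r\}$ has length at most $Cr$, uniformly on $\mathcal O$. On $[j,j+1]$ the age increases at unit speed on each of at most $\bar N_j$ intervals. This gives (5.1) for small $r$, and for other $r$ it is trivial.

Finally, $\ell_\nu^z\ne\ell_\nu^{z'}$ forces $|\mu^z_\nu|\le C|z-z'|$. So (3) follows from the length bound, (5.1) and the bounds on $\mathcal K$. ∎

**Lemma 5.2.** *If $\Delta\le1/2$, there is a random variable $\Theta\ge0$ with $\|\Theta\|_4\le C\delta\sqrt{1+T}$ such that, for all $z$ and all $t\le T$,*
$$\big|m^z_\nu(t,\xi_t)-\mu_\nu^{z+\gamma\delta(T-\lfloor t\rfloor)}(\zeta_t)\big|\le Ce^{-c_0(T-t)}+\Theta.$$

*Proof.* Let $Q_t=d(P_t)$. A big order multiplies $Q$ by $1+\nu\delta$. So $\sup_{t\le T}Q_t\le e^{\delta N_T}$, which has a bounded fourth moment.

Put $\beta(i,s)=i(h_+-h_-)(s)$, so that $\theta=\mathcal K\beta$. The drifts of $P$, $Q$ and $Q\theta(\zeta)$ are respectively
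$$Q\beta,\qquad\delta Q\beta,\qquad Q\big(-\beta+\delta\theta(1,0)h\big).$$
Hence $Q(1+\delta\theta(\zeta))$ has drift $O(\delta^2Q)$ and jumps $O(\delta Q)$. Burkholder's inequality gives $\|\sup_{t\le T}|Q_t-1|\|_4\le C\delta\sqrt{1+T}$.

The same drifts show that $\pi(t,\xi)=p+d(p)\theta_\delta(T-t,\zeta)$, where
$$\theta_\delta(t,\zeta)=\theta(\zeta)-E_\zeta[Q_t\theta(\zeta_t)]+\delta\theta(1,0)\,E_\zeta\int_0^tQ_vh(\zeta_v)\,dv.$$
Replace $Q$ by $1$, and use (2.1), $\langle\theta\rangle=0$ and $\delta T\le1$. This gives
$$\theta_\delta(t,\zeta)=\theta(\zeta)+\gamma\delta t+O\big(e^{-c_0t}+\delta\sqrt{1+T}\big).$$
Since
$$c_\nu(p)-\nu\pi(t,\xi^e)=d(p)1_{\{e\text{ small}\}}-\epsilon-\nu\,d(p^e)\,\theta_\delta(T-t,\zeta^e),$$
the claim holds with $\Theta=C\big(\sup_{t\le T}|Q_t-1|+\delta\sqrt{1+T}\big)$. ∎

### 5.3. Proof of Theorem 5.1

Let $V$ be the infimum in (4.3) with $z=\hat z$, and write $\hat Y=Y+\hat z/(2\eta)$. We must show that $|V-\Lambda|\le C\omega$.

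**Step 1: a reduced problem.** Put
$$L=c_0^{-1}\log(2+1/\eta),\qquad n=\lfloor(T-L)^+\rfloor,\qquad u_j=\hat z+\gamma\delta(T-j).$$
Then $T-n\le CL$, and both $\sqrt\eta L$ and $\eta L$ are bounded. Inside time integrals, $u$ stands for $u_j$ on $(j,j+1]$.

The function $H$ is strictly monotone on each side of $z_*$. Hence $|\hat z-z_*|\le|\gamma|\delta T$ and $|u_j-z_*|\le2|\gamma|\Delta$. Choose $\Delta_0\le1/2$ with $2|\gamma|\Delta_0\le z_0$.

For a control $l$ define
$$M_t=\sum_e\int_0^tq^u_e(\zeta_{v-})\,d\tilde N^e_v,\qquad D_t=-\sum_e\int_0^t\nu k_e\big(l^\nu_v-\ell^u_\nu(\zeta_{v-})\big)dN^e_v,$$
$$U_t=\hat y+M_t+D_t,\qquad\mathcal C(l)=E\int_0^n\sum_\nu G\big(\mu^u_\nu(\zeta_t),l^\nu_t\big)\,dt.$$
Applying (2.2) to $b^{u_j}$ on each unit interval gives
$$\hat Y_n-U_n=\sum_{j<n}H'(u_j)+\sum_{j<n}\big(\chi^{u_j}(\zeta_j)-\chi^{u_j}(\zeta_{j+1})\big).$$
The first sum is $O(L)$, because $\int_0^TH'(\hat z+\gamma\delta t)\,dt=0$ and $H'$ is Lipschitz on $\mathcal O$. The second is $O(1+\delta n)$ by summation by parts and Lemma 5.1(3). Also $|Y_T-Y_n|\le K(N_T-N_n)$. Thus, for every control,
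$$\|\hat Y_T-U_n\|_2\le CL.\tag{5.2}$$

Next, $G$ is $1$-Lipschitz and positively homogeneous in its first argument. So, if $\Delta>0$ and $|m-\mu|\le\Theta$,
$$|G(m,l)-G(\mu,l)|\le\Delta\,G(\mu,l)+\Theta\,1\{|\mu|\le\Theta/\Delta\}.$$
By (5.1), the last term has expected integral over $[0,n]$ at most $C\Delta^{-1}n\|\Theta\|_4^2\le C\Delta$. If $\Delta=0$, then $\Theta=0$. The exponential term of Lemma 5.2 has integral at most $C\eta$ over $[0,n]$. Therefore
$$\Big|E\int_0^n\sum_\nu G(m^{\hat z}_\nu,l^\nu)\,dt-\mathcal C(l)\Big|\le\Delta\,\mathcal C(l)+C(\Delta+\eta).\tag{5.3}$$

Let $\kappa'$ be the minimum of $H''$ on $\{|z-z_*|\le2|\gamma|\Delta\}$. Both $\kappa-\kappa'$ and $H''(u_j)-\kappa'$ lie in $[0,C\Delta]$. Define
$$a_t=\frac{\eta}{1+2\kappa'\eta(n-t)},\qquad\text{so that}\quad\dot a=2\kappa'a^2,\quad a_n=\eta.$$
Direct computation and the hypotheses of the theorem give
$$a_{j+1}=a_j\big(1+2\kappa'a_j+O(a_j^2)\big),\qquad\int_0^ta_v^2\,dv\le Ca_t,\qquad\sum_{j<n}a_j^{3/2}\le C\sqrt\eta,$$
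$$\sum_{j<n}a_j\le C\Lambda,\qquad a_0\hat y^2\le C,\qquad\delta^2\le Ca_0.$$
Moreover
$$a_0\hat y^2+E\sum_{j<n}a_j\,A\Gamma^{u_j}(\zeta_j)=\Lambda+O(\omega).\tag{5.4}$$
Indeed, $E\,A\Gamma^{u_j}(\zeta_j)=\sigma^2+O(\Delta+e^{-c_0j})$ and $\sum_{j<n} a_j=\int_0^na_t\,dt+O(\eta)$. In $a_0\hat y^2+\sigma^2\int_0^na_t\,dt$, replacing $\kappa'$ by $\kappa$ costs a factor $1+O(\Delta)$, and replacing $n$ by $T$ costs $O(\eta L)$. The result is $\Lambda$.

We need three more families of functions. For a pair $w=(w_\nu)$ of bounded functions of $\zeta$, set
$$R_j[w]=\sum_\nu\max_{l\in\{0,1\}}(l-\ell^{u_j}_\nu)(\mu^{u_j}_\nu-w_\nu),$$
$$F^z_j=A\,R_j[(\nu z\rho_\nu)_\nu],\qquad g^z_j=A(b^{u_j+z}-b^{u_j}).$$
Note that
$$R_j[(\nu z\rho_\nu)_\nu]=\sum_\nu(\mu^{u_j+z}_\nu)^+-\sum_\nu(\mu^{u_j}_\nu)^+-zb^{u_j}.\tag{5.5}$$
Hence $F^z_j=\int_0^zg^{z'}_j\,dz'$. By Lemma 5.1 and the boundedness of $b$, we have $\|g^z_j\|\le C|z|$ and $\|F_j^z\|\le Cz^2$ for all $z$. Also
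$$\|g^{z'}_{j+1}-g^z_j\|\le C(|z-z'|+\delta)\qquad\text{for }|z|,|z'|\le z_0.\tag{5.6}$$
For all real $z,z'$ we then have
$$\|F^{z'}_{j+1}-F^z_j\|\le C(|z|+|z'|)(|z-z'|+\delta),\qquad\Big|\langle F^z_j\rangle-\tfrac12H''(u_j)z^2\Big|\le C|z|^3.\tag{5.7}$$
In the first bound, the change of $z$ is controlled by $\|g_j^z\|\le C|z|$. The change of index is controlled by integrating (5.6) when $|z|\le z_0$, and by (5.5) when $|z|>z_0$. The second bound follows from $\langle F_j^z\rangle=H(u_j+z)-H(u_j)-zH'(u_j)$. Use Taylor's formula for $|z|\le z_0$, and the Lipschitz property of $H$ otherwise.

**Step 2: the lower bound.** Introduce the martingale
$$Z_t=-2a_0\hat y-2\int_0^ta_v\,dM_v,$$
which does not depend on the control. Its jumps are $O(a_t)$, and its predictable quadratic variation grows at rate $O(a_t^2)$. Burkholder's inequality gives
$$\|Z_t\|_4\le C\sqrt{a_t},\qquad\Big\|\sup_{j\le t\le j+1}|Z_t-Z_j|\Big\|_4\le Ca_j.\tag{5.8}$$

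Fix a control $l$. The inequality $\eta\hat Y_T^2\ge-Z_n\hat Y_T-Z_n^2/(4\eta)$ and (5.2) yield
$$\eta E\hat Y_T^2\ge-E[Z_nU_n]-\frac{EZ_n^2}{4\eta}-C\sqrt\eta L.$$
Let $w_{t,\nu}=\nu Z_t\rho_\nu-2\nu a_t\sum_{e\in\mathcal E_\nu}r_ek_eq^u_e$. Itô's formula gives the three identities
$$-E[Z_n(\hat y+M_n)]=2a_0\hat y^2+2E\int_0^na_t\Gamma^u\,dt,$$
$$-E[Z_nD_n]=E\int_0^n\sum_\nu(l^\nu-\ell^u_\nu)\,w_{t,\nu}\,dt,$$
$$\frac{EZ_n^2}{4\eta}=a_0\hat y^2+E\int_0^n\Big(a_t\Gamma^u-\frac{\kappa'}2Z_t^2\Big)dt.$$
The last one is obtained by differentiating $Z_t^2/(4a_t)$. Since $G(\mu^u_\nu,l^\nu)=(\ell^u_\nu-l^\nu)\mu^u_\nu$, we get
$$\mathcal C(l)+\eta E\hat Y_T^2\ge a_0\hat y^2+\sum_{j<n}E\int_j^{j+1}\Big(a_t\Gamma^{u_j}+\frac{\kappa'}2Z_t^2-R_j[w_t]\Big)(\zeta_t)\,dt-C\sqrt\eta L.\tag{5.9}$$

The $\nu$-th term of $R_j[w]$ is $1$-Lipschitz in $w_\nu$, and it vanishes where $|w_\nu|<|\mu_\nu^{u_j}|$. Let $S_j$ be the supremum of $\|w_{t,\nu}-\nu Z_j\rho_\nu\|$ over $\nu$ and $t\in(j,j+1]$. By (5.8), $\|S_j\|_4\le Ca_j$. By (5.1) and Hölder's inequality,
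$$\Big|E\int_j^{j+1}R_j[w_t](\zeta_t)\,dt-EF^{Z_j}_j(\zeta_j)\Big|\le C\,E\big[S_j(S_j+|Z_j|)\bar N_j\big]\le Ca_j^{3/2}.$$

Now apply Lemma A.1 of the appendix to $f_j=F_j^{Z_j}$. With (5.7) and (5.8), this gives
$$E\sum_{j<n}F^{Z_j}_j(\zeta_j)\le\frac{\kappa'}2\sum_{j<n}EZ_j^2+C\eta+C\sum_{j<n}\big(a_j^{3/2}+\Delta a_j+\delta\big).$$
The error terms are $O(\omega)$. For $t\ge j$ we have $EZ_t^2\ge EZ_j^2$ and $a_t\ge a_j$. So (5.9) and (5.4) imply $\mathcal C(l)+\eta E\hat Y_T^2\ge\Lambda-C\omega$. Since $G\ge0$, (5.3) now gives
$$V\ge\Lambda-C\omega.$$

**Step 3: a control and its stability.** From here on we redefine
$$Z_j=-2a_jU_j,\qquad\tau=n\wedge\min\{j:|Z_j|>z_0\}.$$
Define the control $l_*$ recursively by
$$l^\nu_{*,t}=\begin{cases}\ell^{\,u_j+Z_j}_\nu(\zeta_{t-}),&t\in(j,j+1],\ j<\tau,\\[2pt] \ell^{\,u_j}_\nu(\zeta_{t-}),&t\in(j,j+1],\ \tau\le j<n,\\[2pt] 1\{m^{\hat z}_\nu(t,\xi_{t-})>0\},&t\in(n,T].\end{cases}$$
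Write $E_j$ for conditional expectation at time $j$, and put $W=U_{j+1}-U_j$. On $\{j<\tau\}$ we have $a_j|U_j|\le z_0/2$, and
$$|W|\le C\bar N_j,\qquad|Z_{j+1}-Z_j|\le Ca_j\bar N_j,$$
$$E_jW=g^{Z_j}_j(\zeta_j),\qquad E_jW^2=A\Gamma^{u_j}(\zeta_j)+O(|Z_j|).\tag{5.10}$$
To see the last relation, note that the drift of $(U_t-U_j)^2$ equals $\Gamma^{u_j}(\zeta_t)$ whenever $l_*=\ell^{u_j}$. At other times it is $O(\bar N_j)$, and by (5.1) those times have total length $O(|Z_j|\bar N_j)$.

Put
$$\Phi_j=a_j^{7/2}U_j^6,\qquad v_j=\sqrt{a_j}\,|U_j|,\qquad f_j=6a_j^{7/2}U_j^5\,g^{Z_j}_j.$$
Expand $(U_j+W)^6$ and $a_{j+1}^{7/2}$, and use the bound on $a_j|U_j|$. On $\{j<\tau\}$ this gives
$$E_j\Phi_{j+1}-\Phi_j=7\kappa'a_j^{3/2}v_j^6+f_j(\zeta_j)+O\big(a_j^{7/2}(1+U_j^4)\big).$$
We have $\langle g_j^z\rangle=H'(u_j+z)-H'(u_j)$ for $|z|\le z_0$, and $H''\ge3\kappa'/4$ on $\mathcal O$. Hence
$$\langle f_j\rangle\le-9\kappa'a_j^{3/2}v_j^6.$$
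By (5.6), the bounds preceding (5.10), and $\delta\le C\sqrt{a_j}$,
$$E_j\big[\|f_{j+1}-f_j\|1_{\{j+1<\tau\}}\big]\le Ca_j^{7/2}\big(1+U_j^4+\delta|U_j|^5\big)\le Ca_j^{3/2}(1+v_j^5).$$
Also $\Phi_0+\|f_0\|\le C\sqrt\eta$. Summing over $j<\tau$ and applying Lemma A.1, we obtain
$$E\Phi_\tau+2\kappa'E\sum_{j<\tau}a_j^{3/2}v_j^6\le C\sqrt\eta+C\,E\sum_{j<\tau}a_j^{3/2}(1+v_j^5).$$
All terms are finite. Young's inequality absorbs the fifth power, so
$$E\Phi_\tau+E\sum_{j<\tau}a_j^{3/2}(1+v_j^6)\le C\sqrt\eta.\tag{5.11}$$

**Step 4: the upper bound.** On $\{j<\tau\}$, the control $l_*$ attains the maximum in $R_j[(\nu Z_j\rho_\nu)_\nu]$. So the conditional contribution of $(j,j+1]$ to $\mathcal C(l_*)$ is
$$I_j=Z_j\,g_j^{Z_j}(\zeta_j)-F_j^{Z_j}(\zeta_j).$$
By (5.10),
$$I_j+E_j[a_{j+1}U_{j+1}^2]-a_jU_j^2=\frac{\kappa'}2Z_j^2-F_j^{Z_j}(\zeta_j)+a_jA\Gamma^{u_j}(\zeta_j)+O(a_j|Z_j|+a_j^2).$$
Lemma A.1, (5.7) and $H''(u_j)\ge\kappa'$ give
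$$E\sum_{j<\tau}\Big(\frac{\kappa'}2Z_j^2-F_j^{Z_j}(\zeta_j)\Big)\le C\eta+C\,E\sum_{j<\tau}\big(|Z_j|^3+a_j|Z_j|+a_j^2+\delta\big).$$
Since $|Z_j|=2\sqrt{a_j}\,v_j$, (5.11) bounds the right side by $C(\sqrt\eta+\Delta)$. The interval $(\tau,n]$ contributes nothing to $\mathcal C(l_*)$. Using (5.4) and $\Gamma\ge0$, we conclude that
$$\mathcal C(l_*)+E[a_\tau U_\tau^2]\le\Lambda+C\omega.\tag{5.12}$$

After time $\tau$, the process $U$ is a martingale with bounded variance rate. On $\{\tau<n\}$ we have $a_\tau|U_\tau|>z_0/2$, $a_\tau\le B$ and $n-\tau\le C/a_\tau$. Therefore, on that event,
$$E_\tau[\eta U_n^2]\le C\big(U_\tau^2+1/a_\tau\big)\le C\Phi_\tau.$$
On $\{\tau=n\}$ we have $\eta U_n^2=a_\tau U_\tau^2=(\Phi_\tau/\sqrt\eta)^{1/3}$. By (5.11) it follows that
$$\eta EU_n^2\le E[a_\tau U_\tau^2]+C\sqrt\eta\qquad\text{and}\qquad\eta EU_n^2\le C.$$
The second bound and (5.2) give $\eta E\hat Y_T^2\le\eta EU_n^2+C\sqrt\eta L$.

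On $(n,T]$ the control $l_*$ has no running cost in (4.3). So (5.3) and (5.12) show that its total cost in (4.3) is at most $\Lambda+C\omega$. Together with Step 2, this proves both assertions. ∎

### 5.4. Symmetric markets

Call the market *symmetric* if $\lambda_{-i,-\nu}=\lambda_{i,\nu}$ and $\vartheta_{-i,-\nu}=\vartheta_{i,\nu}$. This always holds in [8], and it holds in [1] when the two sides have the same order flow.

**Corollary 5.1.** *Assume (A1)–(A3) in a symmetric market.*

1. *If $\delta=0$, then uniformly in $T>0$, $0<\eta\le B$ and $\eta y^2\le B(1+2\kappa\eta T)$,*
$$J^0-J^\eta=\frac{\eta y^2}{1+2\kappa\eta T}+\frac{\sigma^2}{2\kappa}\log(1+2\kappa\eta T)+O\big(\sqrt\eta\,\log(2+1/\eta)\big).$$
2. *Fix $\eta>0$ and $y$. If $T\to\infty$ and $\delta T\to0$, then*
$$J^0-J^\eta=(1+o(1))\Big(\frac{\sigma^2}{2\kappa}\log T+\frac{\kappa\gamma^2}8\,\delta^2T^3\Big).$$

*Proof.* Symmetry makes $H$ even. By strict convexity near the minimum, $z_*=0$, and $\hat z=-\gamma\delta T/2$ when $\Delta\le\Delta_0$. Part (1) is then Theorem 5.1.

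For (2), the theorem gives $J^{0,\hat z}-J^\eta=(1+o(1))\frac{\sigma^2}{2\kappa}\log T$. It remains to compute $J^{0,0}-J^{0,\hat z}$, which vanishes if $\gamma\delta=0$. The map $z\mapsto J^{0,z}$ is Lipschitz, with almost everywhere derivative
$$y-E\int_0^T\sum_\nu\nu\rho_\nu1\{m^z_\nu>0\}\,dt.$$
Let $z$ lie between $\hat z$ and $0$. By Lemma 5.2 and (5.1), replacing the indicator by $\ell_\nu^{z+\gamma\delta(T-\lfloor t\rfloor)}$ changes this derivative by $O(1+\delta T^{3/2})$. By (2.1), the derivative therefore equals
$$y+\int_0^TH'(z+\gamma\delta t)\,dt+O(1+\delta T^{3/2})=y+\kappa T(z-\hat z)+O\big(1+\delta T^{3/2}+\delta^2T^3\big).$$
Integrating from $\hat z$ to $0$ gives $J^{0,0}-J^{0,\hat z}=(1+o(1))\kappa T\hat z^2/2+o(1)$, which proves (2). ∎

**Remark 5.1.** Take $h_\pm=1$, $K=1$, $\vartheta_{i,\nu}(\{1\})=1$, $\epsilon=1/2$, $\delta=0$ and $y=0$.

If $\lambda_{i,\nu}(s)=2e^{-s}$, then $\mu^0_\nu=e^{-s}-1/2$. So (A3) holds, with $\kappa=8$ and $\sigma^2=23/6$. The loss is $\frac{23}{96}\log(1+16\eta T)$, up to the error in Corollary 5.1(1).

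If instead $\lambda_{i,\nu}=2$, then $m^0_\nu=1/2$ and $\rho_\nu=3$, and (A3) fails. Let $Y^0$ be the inventory of an agent who always posts. The expected running cost in (4.3), with $z=0$, is at least $\frac16E|Y_T-Y_T^0|$. Hence
$$J^0-J^\eta\ge\tfrac16E|Y^0_T|-\tfrac1{144\eta},$$
which has order $\sqrt T$. So the logarithmic law is false without a condition such as (A3).

**Remark 5.2.** Bergault, Evangelista, Guéant and Vieira [4] obtain proxies of the same Riccati shape as $\Lambda$ by formally replacing a market-making Hamiltonian with a quadratic one. Theorem 5.1 proves such a formula for binary controls, where the curvature $\kappa$ appears only after averaging over the age.

Logarithmic losses are known for online selection with independent arrivals [12, 7], and Gnedin and Seksenbayev [9] compute an exact logarithmic term for the online increasing subsequence. The role of the density of values at the acceptance threshold is studied in [5]. Our control follows the re-solving idea of that literature [10]. Step 2 uses convex duality with a martingale multiplier, which goes back to Bismut [6]. Lemma A.1 is the Poisson-equation device of stochastic approximation [3].

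## 6. Conclusion

We extended the classical solution of [1] from $\eta=0$ to all $\eta\ge0$ and identified the fill laws that guarantee threshold policies. Under (A1)–(A3) and the restrictions of Theorem 5.1, we reduced the risk-averse value to a risk-neutral value and explicit terms. At a fixed horizon with $\eta\to0$, the first-order expansion of [8] has the finer remainder. For a constant tick, our formula holds uniformly in the horizon, and it shows that the loss changes from linear to logarithmic growth when $T$ is of order $1/\eta$. We have not treated the asymptotics when $\delta T$ is not small or when $H$ has a degenerate minimum.

## Appendix A

**Lemma A.1.** *Assume (A1) and (A2). Let $\tau\le n$ be an integer-valued stopping time. Let $f_j$ be random bounded functions of $\zeta$, measurable at time $j$, with $E\|f_j\|<\infty$ and $f_{-1}=0$. Then*
$$\Big|E\sum_{j<\tau}\big(f_j(\zeta_j)-\langle f_j\rangle\big)\Big|\le C\,E\sum_{j<\tau}\|f_j-f_{j-1}\|,$$
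*where $C$ depends only on $c_0$.*

*Proof.* For bounded $f$, let $f^\sharp(\zeta)=\sum_{k\ge0}\big(E_\zeta f(\zeta_k)-\langle f\rangle\big)$. By (2.1), $\|f^\sharp\|\le C\|f\|$. Also $f(\zeta)-\langle f\rangle=f^\sharp(\zeta)-E_\zeta f^\sharp(\zeta_1)$. On $\{k<\tau\}$, optional stopping gives
$$\Big|E_k\sum_{k\le j<\tau}\big(f(\zeta_j)-\langle f\rangle\big)\Big|=\big|f^\sharp(\zeta_k)-E_kf^\sharp(\zeta_\tau)\big|\le C\|f\|.$$
Apply this to $f=f_k-f_{k-1}$, which is known at time $k$, and sum over $k$. ∎
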